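# A Short Proof of the Characterization of Reflexivity by Continuity of the Optimal Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabarty and Shunmugaraj proved that a real Banach space is reflexive iff the infimum of every quasi-convex continuous inf-bounded function depends continuously on the nonempty closed convex constraint set, in any one of the Mosco, slice, bounded proximal and Attouch-Wets topologies. Their proof rests on James's norm-attainment theorem and the Bishop-Phelps theorem. We give a short proof in which the Hahn-Banach and Goldstine theorems take their place. It applies to every real normed linear space.

*Mathematics Subject Classification:* 54B20, 46A25, 46B10

## 1. Introduction

Let $X$ be a real normed linear space. For $f : X \to \mathbb{R}$ and a nonempty set $A \subseteq X$, write $v(f,A) = \inf_{x \in A} f(x)$. The main result of Chakrabarty and Shunmugaraj [3, Theorem 4.3] concerns the dependence of this value on a closed convex set $A$. For each of four hyperspace topologies, it says that a Banach space is reflexive exactly when $v(f,\cdot)$ is continuous for all quasi-convex continuous inf-bounded $f$. Our purpose is to prove this theorem by elementary means.

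The difficulty is to produce a discontinuous value function on an arbitrary nonreflexive space. The proof in [3], the only one we know in the literature, uses James's theorem to find a hyperplane that misses the unit ball but lies at distance zero from it. The Bishop-Phelps theorem then tilts the hyperplane until it meets the ball. However, the sublevel sets of $f$ need not resemble the unit ball. We build them from the epigraphs of the multiples of one convex function, and we perturb the hyperplane by translation.

Section 2 fixes the notation, Section 3 contains the construction, and Section 4 proves the theorem. No result of [3] is used, and $X$ need not be complete.

## 2. Notations and Preliminaries

All spaces are real. We denote the closed unit ball of $X$ by $B_X$ and regard $X$ as a subspace of $X^{**}$, so that reflexivity means $X = X^{**}$. We put $t^+ = \max\{t,0\}$, $d(x,A) = \inf_{a \in A}\|x-a\|$ and $d(A,C) = \inf_{x \in C} d(x,A)$. A function $f$ is *quasi-convex* (resp. *inf-bounded*) if all the sets $\operatorname{lev}(f,\alpha) = \{x : f(x) \le \alpha\}$, $\alpha \in \mathbb{R}$, are convex (resp. bounded).

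Besides the Hahn-Banach theorem, our tools are two textbook facts. Closed bounded convex subsets of a reflexive space are weakly compact. For every normed linear space $X$, the ball $B_X$ is weak\* dense in $B_{X^{**}}$ (Goldstine's theorem).

Let $CC(X)$ be the class of nonempty closed convex subsets of $X$. We consider the following topologies on it.

- The *Mosco topology* $\tau_M$ is generated by the sets $V^- = \{A : A \cap V \ne \emptyset\}$ with $V$ norm open and $(K^c)^+ = \{A : A \cap K = \emptyset\}$ with $K$ weakly compact.
- The *slice topology* $\tau_S$ is the weakest one making $d(\cdot,C)$ continuous for every nonempty closed bounded convex $C$.
- The *bounded proximal topology* $\tau_{BP}$ is the weakest one making $d(\cdot,C)$ continuous for every nonempty closed bounded $C$.
- The *Attouch-Wets topology* $\tau_{AW}$ is that of uniform convergence of the functions $d(\cdot,A)$ on bounded subsets of $X$.

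As in [3], we use the standard comparison (see [1])

$$\tau_M \subseteq \tau_S \subseteq \tau_{BP} \subseteq \tau_{AW}. \tag{1}$$

We recall why it holds in every normed linear space. The last two inclusions are immediate from the definitions. For the first, $V^-$ is the union of the sets $\{A : d(x,A) < r\}$ over the open balls in $V$, with centre $x$ and radius $r$. If $A_0 \in (K^c)^+$, separation and weak compactness let us cover $K$ by finitely many closed half-spaces $H_j$ that meet $K$ and have positive distance from $A_0$. Let $B$ be a closed ball containing $K$. Then $\{A : d(A, H_j \cap B) > 0 \text{ for all } j\}$ is a $\tau_S$-neighbourhood of $A_0$ contained in $(K^c)^+$.

## 3. Lower Semicontinuity of the Value Function

We show that in a nonreflexive space, lower semicontinuity of the value function can fail even along parallel hyperplanes. Nonreflexivity enters only through the next lemma.

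**Lemma 3.1.** *On every nonreflexive normed linear space $Y$ there is a continuous convex function $p : Y \to (0,\infty)$ with $v(p,B_Y) = 0$.*

**Proof.** Take $z \in Y^{**} \setminus Y$ with $\|z\| < 1$. If $d(z,Y) = 0$, which can happen only for incomplete $Y$, then $p(y) = \|y-z\|$ will do. Otherwise fix $0 < \delta < d(z,Y)$. We choose inductively $\varphi_n \in B_{Y^*}$ and $y_n \in B_Y$ $(n \ge 1)$ such that $z(\varphi_n) > \delta$ and

$$\varphi_n(y_k) = 0 \quad (k < n), \qquad \varphi_n(y_k) > \delta \quad (k \ge n). \tag{2}$$

Suppose that the terms of index less than $n$ have been chosen, and let
$$N = \{\varphi \in Y^* : \varphi(y_k) = 0 \text{ for all } k < n\}.$$
Let $w \in Y^{**}$ be a norm-preserving extension of $z|_N$. Since $z-w$ vanishes on $N$, it is a linear combination of the $y_k$ with $k<n$. Hence $\|z|_N\| = \|w\| \ge d(z,Y) > \delta$, and there is $\varphi_n \in N \cap B_{Y^*}$ with $z(\varphi_n) > \delta$. As $z(\varphi_j) > \delta$ for all $j \le n$, Goldstine's theorem gives $y_n \in B_Y$ with $\varphi_j(y_n) > \delta$ for all $j \le n$. This completes the induction.

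Let $E$ be the linear span of all the $y_k$, and put

$$p(y) = d(y,E) + \sum_{n=1}^{\infty} 2^{-n}\,(\delta - \varphi_n(y))^+ .$$

This function is finite, convex and 2-Lipschitz, and (2) gives $p(y_k) = 2^{-k}\delta \to 0$.

It remains to see that $p(y) > 0$ for every $y$. This is clear if $d(y,E) > 0$. Otherwise take $u \in E$ with $\|y-u\| < \delta$. By (2), $\varphi_n(u) = 0$ for some $n$. Then $\varphi_n(y) = \varphi_n(y-u) < \delta$, so the $n$-th term of the series is positive. □

**Theorem 3.2.** *Let $X$ be a nonreflexive normed linear space. There are a closed hyperplane $Y$, a unit vector $e$ and a quasi-convex continuous inf-bounded function $f : X \to [-3,\infty)$ such that*

$$v(f,Y) = 0 \qquad \text{and} \qquad v(f,Y+te) \le -1 \quad (0 < t \le 1).$$

**Proof.** Choose a unit vector $e$ and $\ell \in X^*$ with $\ell(e) = 1$, and let $Y = \ker \ell$. The map $(y,t) \mapsto y+te$ is a linear homeomorphism of $Y \times \mathbb{R}$ onto $X$, so $Y$ is not reflexive. Take $p$ from Lemma 3.1 and define

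$$g(y+te) = -\frac{t^+}{p(y)}, \qquad f(x) = \max\{g(x),\ \|x\|-3\}.$$

The function $g$ is continuous because $p$ is continuous and positive. For $\alpha \ge 0$ we have $\operatorname{lev}(g,\alpha) = X$. For $\alpha < 0$,

$$\operatorname{lev}(g,\alpha) = \{y+te : t \ge |\alpha|\,p(y)\},$$

which is the epigraph of the convex function $|\alpha|p$. Therefore $f$ is continuous, and its sublevel sets $\operatorname{lev}(g,\alpha) \cap \{x : \|x\| \le \alpha+3\}$ are convex and bounded.

On $Y$ we have $f \ge g = 0$, and $f(0) = 0$. Thus $v(f,Y) = 0$. Given $0 < t \le 1$, choose $y \in B_Y$ with $p(y) \le t$. Then $g(y+te) \le -1$ and $\|y+te\| \le 2$, so $f(y+te) \le -1$. □

We remark that the ideas behind Lemma 3.1 are classical. Triangular systems such as (2), and the induction that produces them, go back to Pták [9] and James [5]; see also Oja [8]. They are much more elementary than the norm-attainment theorem. The lemma is a form of Šmulian's result that a nonreflexive space contains a decreasing sequence of nonempty closed bounded convex sets with empty intersection (see [4]). A closely related statement for Banach spaces, on coercive convex Lipschitz functions without a minimum, is derived from the norm-attainment theorem in [11, Theorem 1.7].

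In Theorem 3.2, the device of stacking convex subsets of a nonreflexive hyperplane at different heights is in the spirit of Klee [7]. Taking the maximum of a quasi-convex quotient and an inf-bounded convex function follows [3].

## 4. Continuity of the Value Function

For Banach spaces, the following result is Theorem 4.3 of [3].

**Theorem 4.1.** *Let $X$ be a normed linear space, and let $\mathcal{F}$ be the class of quasi-convex continuous inf-bounded functions $f : X \to \mathbb{R}$. These five conditions are equivalent.*

(i) *$X$ is reflexive.*

(ii) *For each $f \in \mathcal{F}$, $v(f,\cdot)$ is continuous on $(CC(X),\tau_M)$.*

(iii) *For each $f \in \mathcal{F}$, $v(f,\cdot)$ is continuous on $(CC(X),\tau_S)$.*

(iv) *For each $f \in \mathcal{F}$, $v(f,\cdot)$ is continuous on $(CC(X),\tau_{BP})$.*

(v) *For each $f \in \mathcal{F}$, $v(f,\cdot)$ is continuous on $(CC(X),\tau_{AW})$.*

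**Proof.** (i) ⇒ (ii): Let $f \in \mathcal{F}$. Its sublevel sets are closed, bounded and convex, hence weakly compact. They are nested and have empty intersection, so one of them is empty and $v(f,\cdot)$ is real-valued. For every $\alpha \in \mathbb{R}$,

$$\{A : v(f,A) < \alpha\} = \{x : f(x) < \alpha\}^-, \qquad \{A : v(f,A) > \alpha\} = \bigcup_{\beta > \alpha} \big(\operatorname{lev}(f,\beta)^c\big)^+ .$$

Both sets are $\tau_M$-open by definition.

(ii) ⇒ (iii) ⇒ (iv) ⇒ (v): Apply (1).

(v) ⇒ (i): Suppose that $X$ is not reflexive, and take $Y$, $e$ and $f$ from Theorem 3.2. For all $x \in X$ and $t > 0$,

$$|d(x,Y+te) - d(x,Y)| = |d(x-te,Y) - d(x,Y)| \le t.$$

Hence $Y+te \to Y$ in $\tau_{AW}$ as $t \downarrow 0$. But $v(f,Y+te) \le -1$ for $0<t\le 1$, while $v(f,Y) = 0$. So (v) fails. □

As noted in [3], the implication (i) ⇒ (ii) already follows from work of Shunmugaraj and Pai [10]. The argument given for it here is the usual one for hit-and-miss topologies; compare [2]. It needs neither the semicontinuity theorems of [3, Section 3] nor the coincidence of the slice and Mosco topologies in reflexive spaces.

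The main simplification is in (v) ⇒ (i). The induction in Lemma 3.1 replaces James's theorem. Translating the hyperplane removes both the Bishop-Phelps theorem and the theorem on Attouch-Wets convergence of level sets of functionals [1, Theorem 3.4.1]. Quasi-convexity is read off from an epigraph, with no need for Ascoli's distance formula. Avoiding James's theorem also lets the same proof cover incomplete spaces, where that theorem is false [6].
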